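\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\emb}{\operatorname{emb}}

\title{Sharp Committee-Size Thresholds for Quantile Aggregation beyond Elliptical Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}

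\begin{document}

\maketitle

\begin{abstract}
When returns are elliptical, a committee of quantile maximizers can adopt a compromise quantile level without violating the Pareto principle. We determine how many distinct levels a committee needs for such a compromise to survive on an open set of markets. There are $m\ge2$ risky assets with a positive Schwartz density, cash can be added and positions rescaled freely, and social spectra have compact support in $(0,1)$. With short sales, in a generic market, every Paretian spectrum of every committee with at most $m+1$ levels is concentrated on the members' own levels. With $m+2$ levels, compromise is Paretian on an open set of markets, provided the committee is regular, meaning that it never contains both $\tau$ and $1-\tau$. For regular committees, the threshold becomes $m+1$ without short sales. With short sales and symmetric returns, it is exactly two plus the smooth embedding dimension of the projective space $\RP^{m-1}$.
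\end{abstract}

\section{Introduction}
\label{sec:introduction}

The members of an investment committee may share a model of returns and still judge portfolios by different quantiles. The institution, however, would often like to work with one number, such as the value-at-risk at a single agreed level. Since return models are approximations, the agreed rule should continue to respect unanimous opinion when the model is slightly changed.

\citet{Nguyen2026} studies the spectral rules
\[
  W_\mu(X)=\int Q_u[X]\,d\mu(u),
\]
where $Q_u[X]$ is the $u$-quantile of $X$, and reaches two contrasting conclusions. On the domain of all bounded acts, Pareto forces $\mu$ onto the members' levels. Unrepresented, or \emph{phantom}, levels are excluded, and a single representative quantile must belong to a dictator. On the portfolios of an elliptical market, any level between the members' levels is an acceptable compromise. That paper closes by asking what remains of the representative quantile once the elliptical restriction is relaxed.

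This paper asks whether ellipticity can be replaced by any assumption that is stable under small perturbations. The answer depends on the number $n$ of distinct levels and the number $m\ge2$ of risky assets. We consider positive Schwartz return densities, allow free cash transfers and rescaling, and take spectra with compact support in $(0,1)$. Define
\begin{equation}\label{eq:threshold}
  n^*=
  \begin{cases}
    m+1, & \text{long-only portfolios},\\
    m+2, & \text{short sales allowed},\\
    \emb(\RP^{m-1})+2, & \text{short sales allowed and symmetric returns},
  \end{cases}
\end{equation}
where $\emb(M)$ is the least $N$ such that $M$ embeds smoothly in $\R^N$. Call a committee \emph{regular} if it never contains both $\tau$ and $1-\tau$.

Our main result is a lower bound. If $n<n^*$, then in a generic market both the weak and the strong form of Nguyen's support theorem hold for portfolios alone. In the first two cases, one residual set of markets serves all such committees and all spectra simultaneously. In the third, each regular committee has its own residual set, which serves all spectra. Thus an $(m+1)$-parameter family of acts restricts the spectrum as much as the space of all bounded acts does.

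A construction shows that the bound is exact. For every regular committee with $n\ge n^*$, each level between the extreme members, with finitely many exceptions, is strongly Paretian on an open set of markets. This set contains log-concave densities arbitrarily close to the normal one. None of its markets has the benchmark-affine structure behind the earlier possibility results, and generically its representative quantile is not a weighted average of the members' quantiles.

The number $n^*$ has a topological origin. Once location and scale are removed, a committee observes $n-2$ numbers describing the shape of a payoff. Portfolio directions form a simplex, a sphere, or a projective space, the last because a position and its opposite have the same law under symmetry. If that space does not embed in $\R^{n-2}$, then generically the committee is unanimously indifferent between a continuum of pairs of different portfolios. We show that a generic market allows no phantom spectrum to reproduce all these indifferences.

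Section~\ref{sec:setup} sets out the model. Section~\ref{sec:results} states the lower bound and the matching construction. Section~\ref{sec:applications} applies them to investment mandates, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\subsection{Related literature}

Quantile preferences go back to \citet{Manski1988}; for their foundations see \citet{Chambers2009} and \citet{Rostek2010}. The closest work is \citet{Nguyen2026}, from which we take the aggregation problem and its terminology. Theorem~2 there is the support theorem on the full domain, and Theorem~4 and Proposition~2 are the possibility results on benchmark-affine and elliptical domains. The proof of the support theorem perturbs one quantile curve freely. This is not possible within a given market, where a single density determines every curve. We know of no earlier bound relating Paretian quantile aggregation to the number of assets.

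A second strand concerns the form of Paretian rules. \citet{Harsanyi1955} obtains linear aggregation in a setting where the attainable utility vectors form a convex set. Here they need not, and the rules we construct are generically nonlinear in the members' evaluations. Topological obstructions in social choice appear in \citet{Chichilnisky1980}, where they come from the space of preferences. We hold preferences fixed, and the obstruction comes from the space of alternatives.

Finally, several ideas are borrowed from other fields. \citet{HMW2013} use non-embedding theorems for projective spaces to bound the number of measurements in quantum tomography. \citet{KVW2015} show that stably injective measurements are exactly smooth embeddings. Our shape map plays the role of their measurement map. The additional tasks here are to pass between injectivity and the Pareto order, to exclude an infinite-dimensional family of spectra, and to realize perturbations by probability densities. The dimension count is of the kind used in phase retrieval by \citet{BCE2006}. The realization step uses the Fourier slice theorem and the moment conditions for the Radon transform \citep{Helgason1999}.

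\section{Portfolio model}
\label{sec:setup}

\subsection{Markets and acts}

Fix $m\ge2$. For a smooth function $h$ on $\R^m$, put
\[
  \|h\|_N=\max_{|\alpha|\le N}\ \sup_x\,(1+|x|)^N|\partial^\alpha h(x)|.
\]
A \emph{market} is a strictly positive probability density $f$ with $\|f\|_N<\infty$ for all $N$. It is the density of the return vector $R$. Let $\M$ be the set of markets, with the Schwartz topology generated by these norms, and let $\M_s$ be the subset of even densities. Both are $G_\delta$ subsets of the Schwartz space, hence Baire spaces. A set of markets is \emph{residual} if it contains a countable intersection of open dense sets, and a property is \emph{generic} if it holds on such a set. A residual set meets every nonempty open set.

The acts are the payoffs $a+w\cdot R$, with $a\in\R$ and $w$ in a cone $C$. The three lines of \eqref{eq:threshold} correspond to three environments:
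\begin{itemize}
  \item[(L)] the markets are $\M$ and $C=\R^m_+$;
  \item[(F)] the markets are $\M$ and $C=\R^m$;
  \item[(S)] the markets are $\M_s$ and $C=\R^m$.
\end{itemize}
Topological terms always refer to the market space of the environment. Whitney's theorem gives $\emb(\RP^{m-1})\le2m-2$ \citep{Whitney1944}, so $3\le n^*\le2m$ in all three cases.

\subsection{Committees and social spectra}

A \emph{profile} $\bt$ lists the distinct levels $0<\tau_1<\dots<\tau_n<1$ held by the members, and $T=\{\tau_1,\dots,\tau_n\}$. It is \emph{regular} if $T\cap(1-T)=\emptyset$. Almost every profile is regular, and so is every profile lying strictly below the median. A \emph{spectrum} is a Borel probability measure $\mu$ with compact support in $(0,1)$, as in the local-domain theorem of \citet{Nguyen2026}.

\begin{definition}[Pareto in a market]
The rule $W_\mu$ satisfies \textbf{weak Pareto} at $\bt$ in the market $f$ if $W_\mu(X)\ge W_\mu(Y)$ for all acts with $Q_{\tau_i}[X]\ge Q_{\tau_i}[Y]$ for every $i$. It satisfies \textbf{strong Pareto} if, in addition, $W_\mu(X)>W_\mu(Y)$ whenever one of these $n$ inequalities is strict.
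\end{definition}

\subsection{Quantile fields}

Let $\Sp$ be the unit sphere of $\R^m$. The \emph{quantile field} of a market is $q_f(\theta,u)=Q_u[\theta\cdot R]$. We extend functions of $\theta\in\Sp$ to $\R^m$ by positive homogeneity of degree one, so that $Q_u[a+w\cdot R]=a+q_f(w,u)$.

For $k\ge3$ let $I_k=[1/k,1-1/k]$. If $J$ is one of these intervals, a \emph{field} on $J$ is a smooth function $p$ on $\Sp\times J$ such that
\begin{equation}\label{eq:parity}
  p(-\theta,1-u)=-p(\theta,u),
  \qquad\text{and in (S) also}\qquad
  p(-\theta,u)=p(\theta,u).
\end{equation}
Let $\E(J)$ be the space of fields, with the $C^\infty$ topology. A field is \emph{increasing} if $\partial_up>0$. Every $q_f$ restricts to an increasing field. The following partial converse allows us to perturb fields in place of densities.

\begin{lemma}[Realization]\label{lem:realization}
Let $\U$ be a nonempty open set of markets and let $k\ge3$. There is a nonempty open set $\Op\subset\E(I_{k+1})$ of increasing fields such that each $p\in\Op$ is a limit, in $C^1(\Sp\times I_k)$, of quantile fields $q_f$ with $f\in\U$.
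\end{lemma}

\section{Aggregation results}
\label{sec:results}

\subsection{A lower bound on committee size}

\begin{theorem}[Generic spectral support]\label{thm:lower}
In environments \textup{(L)} and \textup{(F)}, there is a residual set of markets in which the following hold for every profile with $n<n^*$ and every spectrum $\mu$.
\begin{enumerate}[label=(\roman*)]
  \item $W_\mu$ satisfies weak Pareto if and only if $\mu(T)=1$.
  \item $W_\mu$ satisfies strong Pareto if and only if $\mu(T)=1$ and $\mu(\{\tau_i\})>0$ for all $i$.
\end{enumerate}
In environment \textup{(S)}, for each regular profile with $n<n^*$, there is a residual set of markets in which (i) and (ii) hold for every spectrum.
\end{theorem}

The spectrum may be chosen after the market is known. Hence the theorem also rules out compromises that are recalibrated to each market. The failure in (i) is strict: if $\mu(T)<1$, there are two acts such that every member strictly prefers the first and $W_\mu$ strictly prefers the second.

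The proof works with unanimous indifferences. Let $\Theta$ be the set of unit vectors in the interior of $C$. A \emph{triple} is $t=(\theta,\phi,s)$ with $\theta,\phi\in\Theta$, $\phi\ne\pm\theta$ and $s>0$. Triples form a manifold of dimension $2m-1$. Given a field $p$, write
\[
  d_t(u)=p(\theta,u)-s\,p(\phi,u).
\]

\begin{definition}[Ties]
A triple $t$ is a \textbf{tie} at $\bt$ if $d_t$ is constant on $T$. A spectrum $\mu$ \textbf{respects} the tie if $\int d_t\,d\mu$ equals that constant. The tie is \textbf{transversal} if the map $t\mapsto(d_t(\tau_i)-d_t(\tau_1))_{i=2}^n$ has a surjective derivative there.
\end{definition}

At a tie, one cash payment makes all members indifferent between the portfolios $\theta$ and $s\phi$. Near a transversal tie, the ties form a manifold of dimension $2m-n$.

In (L) and (F), call every profile with $2\le n<n^*$ \emph{admissible}. In (S), fix one regular profile with $2\le n<n^*$ and call only that profile admissible. A field is \emph{rational} if it is given by a rational function with no poles on its domain.

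\begin{lemma}[Phantom spectra miss some ties]\label{lem:ties}
Every nonempty open set of increasing fields in $\E(J)$ contains a rational field with the following properties at every admissible profile with $T\subset J$.
\begin{enumerate}[label=(\alph*)]
  \item There is a transversal tie.
  \item For every spectrum $\mu$ on $J$ with $\mu(T)<1$, the ties respected by $\mu$ form a semialgebraic set of dimension less than $2m-n$.
\end{enumerate}
\end{lemma}

\subsection{A possibility result}

At $n=n^*$ the conclusion of Theorem~\ref{thm:lower} fails, and it does so for whole intervals of phantom levels at once.

\begin{theorem}[Robust compromise]\label{thm:upper}
In any of the three environments, let $\bt$ be a regular profile with $n\ge n^*$. Let $K$ be a nonempty compact subset of $(\tau_1,\tau_n)\setminus(T\cup(1-T))$. There is a nonempty open set $\U$ of markets with the following properties.
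\begin{enumerate}[label=(\roman*)]
  \item In every market of $\U$, each $W_\mu$ with $\mu(K\cup T)=1$ satisfies weak Pareto. It satisfies strong Pareto if also $\mu(K)>0$.
  \item No market of $\U$ has a tie at $\bt$.
  \item The standard normal density is a limit of strictly log-concave members of $\U$ that coincide with it outside a fixed ball.
\end{enumerate}
\end{theorem}

On a benchmark-affine domain, the vectors $(q_f(\theta,\tau_i))_{i}$ are positive affine transforms of one another, so any two directions give a tie. By (ii), the markets in $\U$ all lie outside the scope of the local-domain theorem of \citet{Nguyen2026}.

\subsection{Consequences for representative quantiles}

\begin{corollary}\label{cor:representative}
In any of the three environments, let $\bt$ be regular and let $\tau_0\in(0,1)\setminus(T\cup(1-T))$. The set of markets in which $Q_{\tau_0}$ satisfies weak Pareto has nonempty interior if and only if
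\[
  \tau_1<\tau_0<\tau_n\qquad\text{and}\qquad n\ge n^*.
\]
The same is true of strong Pareto.
\end{corollary}

In an elliptical market, a compromise quantile is Paretian because it equals a weighted average of the members' quantiles. That identity is fragile at every committee size.

\begin{proposition}[No exact reduction]\label{prop:exact}
In any of the three environments, let $\bt$ be regular. In a generic market, there are no level $\tau_0\in(0,1)\setminus(T\cup(1-T))$ and probability vector $\lambda$ such that $Q_{\tau_0}[X]=\sum_i\lambda_iQ_{\tau_i}[X]$ for all acts $X$.
\end{proposition}

Thus a generic market of $\U$ has strongly Paretian representative quantiles that are not of Harsanyi's form.

\section{Symmetric markets and investment applications}
\label{sec:applications}

\subsection{The cost of symmetry}

Central symmetry is a natural weakening of ellipticity, and one might expect it to make compromise easier. For large $m$ it nearly doubles the threshold.

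\begin{corollary}\label{cor:symmetric}
In environment \textup{(S)}, $n^*=2m$ whenever $m-1$ is a power of two. In general, $2m-O(\log m)\le n^*\le2m$.
\end{corollary}

The least number of levels with which a regular committee can compromise robustly is therefore as follows.
\begin{center}
\begin{tabular}{lccccc}
\toprule
number of risky assets $m$ & 2 & 3 & 5 & 9 & 17\\
\midrule
long-only & 3 & 4 & 6 & 10 & 18\\
short sales & 4 & 5 & 7 & 11 & 19\\
short sales, symmetric returns & 4 & 6 & 10 & 18 & 34\\
\bottomrule
\end{tabular}
\end{center}
By Corollary~\ref{cor:representative}, completing the last row for all $m$ is equivalent to the classical embedding problem for real projective spaces.

\subsection{Portfolio committees}

\citet{Nguyen2026} computes that, under normal returns, the equally weighted committee $(0.05,0.10,0.50)$ is represented by a level of about $0.165$. Suppose that there are at least two risky assets with short sales, or at least three without. By Theorem~\ref{thm:lower}, there are markets arbitrarily close to the normal one in which the only weakly Paretian levels are $0.05$, $0.10$ and $0.50$. In these markets no single level is strongly Paretian, and a strongly Paretian spectrum must use exactly these three levels.

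For the regular committee $(0.01,0.05,0.10,0.25)$ with short sales, the number of assets decides the matter. With two risky assets, the level $0.07$ is strongly Paretian on an open set of markets. With three, a generic market admits no compromise level at all.

\section{Conclusion and further research}
\label{sec:conclusion}

For regular committees, Paretian compromise extends from elliptical markets to an open set of markets exactly when the space of portfolio directions embeds in $\R^{n-2}$. Below this threshold, portfolios alone generically enforce the full support theorem. At and above it, the Pareto property can be robust, although the exact averaging formula is not.

Some questions remain. Theorem~\ref{thm:upper} produces an open set of markets and does not say that compromise is typical for large committees. For profiles that are not regular, we have a lower bound in (L) and (F) but have not determined the threshold. We also leave open spectra that reach the endpoints, such as the mean and tail averages, and domains in which a budget constraint determines the cash position.

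\appendix
\section{Appendix}

We use Sard's theorem, the constant rank theorem, and the following case of the theory of degree modulo two \citep{Milnor1965}: a smooth map from a closed $N$-manifold to $\R^N$, $N\ge1$, has an even number of preimages at each regular value.

We also use standard facts about semialgebraic sets \citep[Sections 2.8 and 9.3]{BCR1998}. For a projection of such a set, the points whose fibre has a given dimension $j\ge0$ form a semialgebraic set $B$. If $B$ is nonempty, its preimage has dimension $\dim B+j$. A semialgebraic subset of $\R^N$ of dimension less than $N$ is nowhere dense.

\subsection{Halfspace masses}

For an integrable function $h$, write $F_h(\theta,s)=\int_{\theta\cdot x\le s}h(x)\,dx$.

\begin{lemma}\label{lem:radon}
\begin{enumerate}[label=(\roman*)]
  \item The $C^1(\Sp\times\R)$ norm of $F_h$ is at most a constant times $\|h\|_{m+2}$, and $F_h$ is smooth if $h$ is a Schwartz function. On positive densities with $\|f\|_{m+2}<\infty$, the map $f\mapsto q_f\in C^1(\Sp\times I_k)$ is continuous for $\|\cdot\|_{m+2}$.
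  \item Fix $A>0$ and an integer $L\ge m+2$. Let $G$ be smooth on $\Sp\times\R$, vanish for $|s|\ge A$, and satisfy $G(-\theta,-s)=-G(\theta,s)$. There is a smooth real function $h$, with each derivative bounded, such that
  \[
    \|h\|_L<\infty,\qquad \int h=0,\qquad F_h=G\ \text{ for }|s|\le A.
  \]
  It can be chosen so that $\|h\|_L\to0$ as $G\to0$ in $C^\infty$, and so that $h$ is even when $G$ is even in $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Locally choose rotations $O_\theta$, smooth in $\theta$, that send the first basis vector to $\theta$. Then $F_h(\theta,s)=\int_{x_1\le s}h(O_\theta x)\,dx$. Differentiation under the integral proves the claims about $F_h$, since $|x|(1+|x|)^{-m-2}$ is integrable. For a positive density, $\partial_sF_f$ is bounded away from zero on compact sets. Uniform convergence of $F_f$ therefore gives uniform convergence of $q_f$ on $\Sp\times I_k$. The formulas $\partial_uq_f=1/\partial_sF_f$ and $\nabla_\theta q_f=-\nabla_\theta F_f/\partial_sF_f$, evaluated at $s=q_f$, give convergence of the derivatives.

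(ii) We first remove the low moments of $G$ without changing it for $|s|\le A$. Choose $c_0,\dots,c_L\in C_c^\infty((A,A+1))$ with $\int s^lc_j(s)\,ds=\delta_{jl}$ for $0\le j,l\le L$, and put
\[
  \widetilde G(\theta,s)=G(\theta,s)-\sum_{j=0}^L
  \frac{c_j(s)+(-1)^jc_j(-s)}{2}\int y^jG(\theta,y)\,dy.
\]
Then $\widetilde G$ has the same symmetries as $G$, and its moments in $s$ of order at most $L$ vanish. Let
\[
  H(r,\theta)=\int e^{-irs}\,\partial_s\widetilde G(\theta,s)\,ds.
\]
This function is smooth, decreases rapidly in $r$ with all its derivatives, and satisfies $\partial_r^jH(0,\theta)=0$ for $j\le L+1$. Also $H(-r,-\theta)=H(r,\theta)=\overline{H(-r,\theta)}$. Hence $\widehat h(r\theta)=H(r,\theta)$ defines the Fourier transform of a real smooth function $h$ with each derivative bounded. It is even if $G$ is even in $\theta$.

In polar coordinates, a derivative of $\widehat h$ of order $j\le L$ is $O(|r|^{L+2-j})$ near the origin. So $\widehat h\in C^L(\R^m)$, and these derivatives decrease rapidly. Consequently
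\[
  \|h\|_L\le \text{const}\cdot\max_{|\alpha|,|\alpha'|\le L}
  \big\|\partial^{\alpha'}\big(\xi^\alpha\widehat h(\xi)\big)\big\|_{L^1},
\]
and the right side is controlled by finitely many derivatives of $G$. We have $\int h=\widehat h(0)=0$. Finally, the image of $h(x)\,dx$ under $x\mapsto\theta\cdot x$ has Fourier transform $H(\cdot,\theta)$. Its density is thus $\partial_s\widetilde G(\theta,\cdot)$, and $F_h=\widetilde G$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:realization}}

\begin{proof}
Choose $f_0\in\U$, $N\ge m+2$ and $\eta>0$ such that every market $f$ with $\|f-f_0\|_N<\eta$ lies in $\U$. Put $L=N+m+1$. We temporarily thicken the tails, so that perturbations preserve positivity. Let $g$ be the probability density proportional to $(1+|x|^2)^{-L/2}$, and let $f_1=(1-\kappa)f_0+\kappa g$, with $\kappa\in(0,1)$ so small that $\|f_1-f_0\|_N<\eta/2$. The function $F_g$ is smooth and independent of $\theta$. Hence $F_{f_1}$ and $q_1=q_{f_1}$ are smooth.

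Let $J=I_{k+1}$ and $A=\max_{\Sp\times J}|q_1|$. Take a smooth function $\chi$ supported in the interior of $J$, with $\chi=1$ on $I_k$ and $\chi(1-u)=\chi(u)$. For $p\in\E(J)$ near $q_1$, the function $\widetilde p=q_1+\chi(p-q_1)$ has a positive $u$-derivative on $\Sp\times(0,1)$. Let $F^p(\theta,\cdot)$ be the inverse of $\widetilde p(\theta,\cdot)$, and put $G=F^p-F_{f_1}$.

By \eqref{eq:parity}, $G$ satisfies the hypotheses of Lemma~\ref{lem:radon}(ii), and it is even in $\theta$ in (S). Moreover, $G\to0$ in $C^\infty$ as $p\to q_1$. So there is an open neighborhood $\Op$ of $q_1$, consisting of increasing fields, on which the resulting $h$ satisfies $|h|<\kappa g$ and $\|h\|_N<\eta/2$.

For $p\in\Op$, the function $f_2=f_1+h$ is a positive density with $\|f_2-f_0\|_N<\eta$. Since $F_{f_2}=F^p$ for $|s|\le A$, we have $q_{f_2}=p$ on $\Sp\times I_k$. The normalized densities proportional to $e^{-\varepsilon|x|^2}f_2(x)$ are markets. They converge to $f_2$ in $\|\cdot\|_N$ as $\varepsilon\downarrow0$, because $\|f_2\|_L<\infty$ and $L>N$. Thus they eventually lie in $\U$, and Lemma~\ref{lem:radon}(i) completes the proof.
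\end{proof}

\subsection{Proof of Lemma \ref{lem:ties}}

\begin{proof}
Let $\Op$ be the given open set. Note that $2m-n\ge1$ for admissible profiles. Call a function $v$ on $J$ \emph{odd} if $v(1-u)=-v(u)$, and \emph{even} if $v(1-u)=v(u)$.

\medskip\noindent\emph{Step 1: a finite-dimensional family of fields.}
Polynomials are dense in $C^\infty(\Sp\times J)$. By averaging over the symmetries \eqref{eq:parity}, we see that $\Op$ contains a polynomial field $p_0$. Fix $r\ge\max\{4m,\deg p_0\}$. For an admissible profile put $\pi(u)=\prod_i(u-\tau_i)^2$.

In (L) and (F), let $V$ be the space of polynomials in $u$ of degree at most $r$, and let $\beta=1-\pi$. In (S), let
\[
  \beta(u)=\frac{\pi(1-u)-\pi(u)}{\pi(1-u)+\pi(u)},
\]
which is odd and, by regularity, has no real poles. In that case let $V$ be spanned by $\beta$ and the odd polynomials of degree at most $r$. In all cases $\beta\in V$, $\beta=1$ on $T$, and $\beta<1$ off $T$.

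Elements of $V$ take arbitrary values on $T$. In (S) this holds because the numbers $(\tau_i-\frac12)^2$ are distinct and nonzero. Define linear functionals on $V$ by
\[
  \ell_i(v)=v(\tau_i)-v(\tau_1)\quad(2\le i\le n),
  \qquad
  \ell_\mu(v)=\int v\,d\mu-v(\tau_1).
\]
The $\ell_i$ are linearly independent and vanish at $\beta$. If $\mu(T)<1$, then $\ell_\mu(\beta)<0$. Therefore
\begin{equation}\label{eq:independent}
  \mu(T)<1\quad\Longrightarrow\quad
  \ell_\mu,\ell_2,\dots,\ell_n\ \text{are linearly independent}.
\end{equation}

Fix integers $k>2m+\dim V$ and $D\ge\max\{4k,\deg p_0\}$. Let $P$ be the finite-dimensional space of fields of the form $\sum_ja_j(\theta)v_j(u)$, where $v_j\in V$ and the $a_j$ are polynomials of degree at most $D$. Since $p_0\in P$, the set $\Op\cap P$ is nonempty and open in $P$.

\medskip\noindent\emph{Step 2: property (b).}
Call $\theta$ and $\phi$ the endpoints of the triple $(\theta,\phi,s)$. Say that $(t_1,\dots,t_k)$ is \emph{separated} if each $t_j$ has an endpoint that differs, up to sign, from all endpoints of $t_1,\dots,t_{j-1}$. We claim that for a separated tuple the linear map
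\begin{equation}\label{eq:onto}
  P\to V^k,\qquad p\mapsto(d_{t_1},\dots,d_{t_k}),
\end{equation}
is onto. Fix $j$. Let $\theta_0$ be the new endpoint of $t_j$, and let $\theta'$ run over the other endpoints of $t_1,\dots,t_j$. For $v\in V$ with odd and even parts $v_o$ and $v_e$, the function
\[
  \big(v_o(u)+(\theta\cdot\theta_0)\,v_e(u)\big)
  \prod_{\theta'}\frac{1-(\theta\cdot\theta')^2}{1-(\theta_0\cdot\theta')^2}
\]
belongs to $P$; in (S), $v_e=0$. It equals $v$ at $\theta_0$ and vanishes at each $\theta'$. So $d_{t_j}$ can be prescribed arbitrarily while $d_{t_1}=\dots=d_{t_{j-1}}=0$. This proves the claim.

Fix $n$, and let $\Sigma$ be the set of all $(p,\bt,\ell,t_1,\dots,t_k)$ such that:
\begin{itemize}
  \item $p\in P$, and $\bt$ is an admissible profile with $n$ levels in $J$;
  \item $\ell\in V^*$, and $\ell,\ell_2,\dots,\ell_n$ are linearly independent;
  \item the tuple is separated, and these $n$ functionals vanish at every $d_{t_j}$.
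\end{itemize}
This set is semialgebraic. When all variables except $p$ are fixed, the surjectivity of \eqref{eq:onto} confines $p$ to a subspace of codimension $kn$. Hence
\[
  \dim\Sigma\le\dim P+n+\dim V+k(2m-1-n).
\]
Let $B_n$ be the set of $p$ whose fibre in $\Sigma$ has dimension at least $k(2m-n)$. Then
\[
  \dim B_n\le\dim P+n+\dim V-k<\dim P.
\]
We may therefore choose $p\in\Op\cap P$ outside the finitely many sets $B_n$.

Suppose that (b) fails for this $p$ at some $\bt$ and $\mu$. The set $Z$ of ties respected by $\mu$ is semialgebraic, since $\mu$ enters only through $\ell_\mu\in V^*$. So $\dim Z\ge2m-n\ge1$. Because $p$ is increasing and $n\ge2$, the endpoints of a tie determine its scale $s$. Thus, given $t_1,\dots,t_{j-1}$, separation excludes only finitely many $t_j\in Z$. The separated tuples in $Z^k$ then form a set of dimension $k\dim Z\ge k(2m-n)$. By \eqref{eq:independent}, each of them, together with $\bt$ and $\ell_\mu$, lies in the fibre over $p$. This gives $p\in B_n$, a contradiction.

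We have shown that every nonempty open set of increasing fields contains a rational field satisfying (b).

\medskip\noindent\emph{Step 3: the shape map.}
For an increasing field, put $\Delta_i(\theta)=p(\theta,\tau_i)-p(\theta,\tau_1)$ and
\[
  \sigma=(\Delta_i/\Delta_n)_{i=2}^{n-1}:\Sp\to\R^{n-2}.
\]
A triple is a tie if and only if $\sigma(\theta)=\sigma(\phi)$ and $s=\Delta_n(\theta)/\Delta_n(\phi)$. Write $g_i=\Delta_i(\theta)-s\Delta_i(\phi)$. Then $\partial_sg_n\ne0$ and
\[
  g_i-\sigma_i(\phi)\,g_n=\Delta_n(\theta)\big(\sigma_i(\theta)-\sigma_i(\phi)\big).
\]
It follows that a tie is transversal if and only if $(\theta,\phi)\mapsto\sigma(\theta)-\sigma(\phi)$ has a surjective derivative there. In particular, (a) always holds when $n=2$. Assume from now on that $n\ge3$.

\medskip\noindent\emph{Step 4: property (a) in \textup{(L)} and \textup{(F)}.}
Take a rational field $p\in\Op$ satisfying (b), and any admissible profile in $J$. We claim that $\sigma$ has rank $n-2$ somewhere in $\Theta$. Otherwise its maximal rank on $\Theta$ is some $j\le n-3<m-1$. By the constant rank theorem, the pairs of distinct nearby points with equal image contain a manifold of dimension
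\[
  2(m-1)-j\ge2m-(n-1).
\]
These pairs give ties at $\bt$. Every tie at $\bt$ is a tie at the admissible profile $(\tau_1,\dots,\tau_{n-1})$ that is respected by $\delta_{\tau_n}$. This contradicts (b) for the shorter profile, and proves the claim.

If $n\le m$, the fibre of $\sigma$ through a point of rank $n-2$ has positive dimension. Two nearby points of that fibre give a transversal tie.

The remaining case is $n=m+1$ in (F). Here $\sigma:\Sp\to\R^{m-1}$ is a real-analytic map between manifolds of equal dimension, and its image has interior points. By Sard's theorem and compactness, the preimage $\Omega$ of the set of regular values is nonempty and open. Suppose that there is no transversal tie. For $\theta\in\Omega$, the fibre through $\theta$ is then contained in $\{\theta,-\theta\}$. It has even cardinality, so $\sigma(-\theta)=\sigma(\theta)$ on $\Omega$. By analyticity this identity holds on all of $\Sp$. The induced map $\RP^{m-1}\to\R^{m-1}$ now has a regular value with exactly one preimage, which is impossible.

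\medskip\noindent\emph{Step 5: property (a) in \textup{(S)}.}
Here there is only one admissible profile, and having a transversal tie is an open condition on the field. It suffices to find one field in $\Op$ with a transversal tie, since Steps 1 and 2 can then be applied to a neighborhood of it.

Take any $p\in\Op$. Its shape map is even, so we regard it as a map $\RP^{m-1}\to\R^{n-2}$. Every smooth map $\sigma'$ close to $\sigma$ in $C^\infty$ is the shape map of a field in $\Op$, namely
\[
  p(\theta,u)+\Delta_n(\theta)\sum_{i=2}^{n-1}\big(\sigma_i'(\theta)-\sigma_i(\theta)\big)v_i(u),
\]
where the $v_i$ are odd polynomials with $v_i(\tau_j)=\delta_{ij}$. We may therefore perturb $\sigma$ freely.

Since $n-2<\emb(\RP^{m-1})$, the map $\sigma$ is not an injective immersion. If it is not an immersion, choose local coordinates $x$ with $\partial_{x_1}\sigma(0)=0$, and a cutoff $\chi$ equal to one near $0$. Subtract from $\sigma$ the map
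\[
  \chi(x)\,x_1\,\frac{\sigma(\varepsilon,0,\dots,0)-\sigma(0)}{\varepsilon}.
\]
This tends to zero in $C^\infty$ as $\varepsilon\to0$, and it makes the values at $0$ and $(\varepsilon,0,\dots,0)$ equal. So we may assume that $\sigma$ takes the same value at two distinct points.

Adding small cut-off linear maps in disjoint charts centered at these points preserves the two values and varies the two derivatives freely. Since $n-2\le2(m-1)$, we can make the images of the derivatives span $\R^{n-2}$. By Step 3 this yields a transversal tie.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
If $\mu(T)=1$, then $W_\mu=\sum_i\mu(\{\tau_i\})Q_{\tau_i}$. This gives sufficiency in (i) and (ii) in every market. We prove necessity, first for admissible profiles.

Let $\mathcal T_k$ be the set of admissible profiles whose levels lie in $I_k$ and are at least $1/k$ apart. It is a finite union of compact sets. Consider the following conditions on a function $q\in C^1(\Sp\times I_k)$.
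\begin{enumerate}[label=(\Alph*)]
  \item At every $\bt\in\mathcal T_k$, $q$ has a transversal tie.
  \item For every $\bt\in\mathcal T_k$ and every probability measure $\mu$ on $I_k$ with $\int\operatorname{dist}(u,T)\,d\mu\ge1/k$, there are $w,v\in C$ such that
  \begin{equation}\label{eq:violation}
    \min_i\big(q(w,\tau_i)-q(v,\tau_i)\big)>\int\big(q(w,u)-q(v,u)\big)\,d\mu(u).
  \end{equation}
\end{enumerate}
A transversal tie persists under small changes of $(q,\bt)$. For fixed $w$ and $v$, inequality \eqref{eq:violation} persists under small changes of $(q,\bt,\mu)$, where measures carry the weak topology. The profiles in (A) and the pairs $(\bt,\mu)$ in (B) range over compact sets. Hence (A) and (B) define an open subset of $C^1(\Sp\times I_k)$. By Lemma~\ref{lem:radon}(i), the set $\mathcal G_k$ of markets whose quantile fields satisfy both conditions is open.

To see that $\mathcal G_k$ is dense, let $\U$ be a nonempty open set of markets. Take $\Op$ from Lemma~\ref{lem:realization} and $p\in\Op$ from Lemma~\ref{lem:ties}. Then $p$ satisfies (A). For $(\bt,\mu)$ as in (B), the ties contain a manifold of dimension $2m-n$, so some tie $(\theta,\phi,s)$ is not respected by $\mu$. Inequality \eqref{eq:violation} then holds for $(w,v)=(\theta,s\phi)$ or for $(w,v)=(s\phi,\theta)$. Thus $p$ satisfies (B). Since $p$ is a $C^1$ limit of quantile fields from $\U$, the set $\U$ meets $\mathcal G_k$.

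Now let $f\in\bigcap_k\mathcal G_k$, and let $\bt$ be admissible. If $\mu(T)<1$, then (B) applies for large $k$. Choose $c$ strictly between the two sides of \eqref{eq:violation}. Every member strictly prefers $w\cdot R$ to $c+v\cdot R$, while $W_\mu$ has the opposite strict ranking. This proves (i).

Suppose next that $\mu(T)=1$ and $\mu(\{\tau_j\})=0$. By (A), the vectors $(d_t(\tau_i)-d_t(\tau_1))_{i=2}^n$ fill a neighborhood of zero. So there are a triple $t=(\theta,\phi,s)$ and numbers $c\in\R$ and $\varepsilon>0$ with $d_t(\tau_i)=c+\varepsilon\delta_{ij}$ for all $i$. The members at level $\tau_j$ strictly prefer $\theta\cdot R$ to $c+s\phi\cdot R$, while all other members and $W_\mu$ are indifferent. This proves (ii).

Finally, let $n=1$. Weak Pareto at $\{\tau_1\}$ implies weak Pareto at every profile containing $\tau_1$. Since $n^*\ge3$, we can apply (i) to two different two-level profiles containing $\tau_1$. In (S), we choose them regular and intersect their residual sets. It follows that $\mu=\delta_{\tau_1}$, which gives (i) and (ii).
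\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Let $\Phi$ be the standard normal distribution function, $z=\Phi^{-1}$, and $\mathbf z=(z(\tau_i))_{i=1}^n$. For $y\in\R^n$ write $\osc(y)=\max_iy_i-\min_iy_i$. Put $\rho(w,v)=|w-v|$ in (L) and (F), and $\rho(w,v)=\min\{|w-v|,|w+v|\}$ in (S).

\medskip\noindent\emph{Step 1: weights.}
Since $K$ is a compact subset of $(\tau_1,\tau_n)$, there are strictly positive probability vectors $\lambda^-$ and $\lambda^+$ with
\[
  \lambda^-\cdot\mathbf z<\min_Kz\le\max_Kz<\lambda^+\cdot\mathbf z.
\]
Let $c_0\in(0,1)$ be the smallest of their entries. For $u\in K$, let $\lambda(u)$ be the convex combination of $\lambda^-$ and $\lambda^+$ with $\lambda(u)\cdot\mathbf z=z(u)$. Let $E\subset\R^n$ be the orthogonal complement of $\{\lambda^-,\lambda^+\}$. Then $\dim E=n-2$, and no nontrivial combination of $\1$ and $\mathbf z$ lies in $E$. Thus
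\begin{equation}\label{eq:direct}
  \R^n=\R\1\oplus\R\mathbf z\oplus E.
\end{equation}

\medskip\noindent\emph{Step 2: embedding the directions.}
There is a smooth map $e:\Sp\to E$, even in (S), and a constant $\kappa>0$ such that
\[
  |e(\theta)-e(\phi)|\ge\kappa\,\rho(\theta,\phi)
  \qquad\text{for all }\theta,\phi\in C\cap\Sp.
\]
This is where $n\ge n^*$ is used. In (F), take a linear injection $\R^m\to E$. In (L), project orthogonally along $(1,\dots,1)\in\R^m$ and inject the image linearly into $E$. This works because $C\cap\Sp$ is a compact subset of the open hemisphere centered on that direction. In (S), lift a smooth embedding $\RP^{m-1}\to E$, which is bi-Lipschitz by compactness.

Extend $e$ homogeneously. For $w=a\theta$ and $v=b\phi$ in $C$, with $a\ge b\ge0$, we have
\[
  \rho(w,v)\le(a-b)+b\,\rho(\theta,\phi),
  \qquad
  \kappa\,b\,\rho(\theta,\phi)\le|e(w)-e(v)|+(a-b)\max_{\Sp}|e|.
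\]
By \eqref{eq:direct}, $\osc$ is a norm on $\R\mathbf z\oplus E$. So there is $c_1>0$ such that, for all $w,v\in C$ and $0<\varepsilon\le1$,
\begin{equation}\label{eq:lipschitz}
  \osc\Big((|w|-|v|)\,\mathbf z+\varepsilon\big(e(w)-e(v)\big)\Big)\ge c_1\varepsilon\,\rho(w,v).
\end{equation}

\medskip\noindent\emph{Step 3: the open set.}
By regularity and the assumption on $K$, there are $b_i\in C_c^\infty((0,1))$ with $b_i(\tau_j)=\delta_{ij}$ that vanish on $(1-T)\cup K\cup(1-K)$. With $e_i$ the coordinates of $e$, define
\begin{equation}\label{eq:psi}
  \psi(\theta,u)=\sum_{i=1}^n\big(e_i(\theta)\,b_i(u)-e_i(-\theta)\,b_i(1-u)\big).
\end{equation}
This function satisfies \eqref{eq:parity}, vanishes for $u\in K$, and has $\psi(\theta,\tau_i)=e_i(\theta)$.

For a function $\zeta(\theta,u)$, let $[\zeta]$ be the maximum of $|\zeta|+|\nabla_\theta\zeta|$ on $\Sp\times(K\cup T)$. Put $\eta=c_0c_1/8$. Let $\U$ be the set of markets $f$ such that, for some $\varepsilon\in(0,1]$,
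\begin{equation}\label{eq:open}
  q_f(\theta,u)=z(u)+\varepsilon\psi(\theta,u)+\varepsilon\zeta(\theta,u)
  \qquad\text{with }[\zeta]<\eta.
\end{equation}
By Lemma~\ref{lem:radon}(i), $\U$ is a union of open sets.

\medskip\noindent\emph{Step 4: parts (i) and (ii).}
Let $f\in\U$. For $u\in K\cup T$, the homogeneous extension of $\zeta(\cdot,u)$ has gradient of norm at most $\eta$ away from the origin, and it is even in (S). Hence $|\zeta(w,u)-\zeta(v,u)|\le\eta\,\rho(w,v)$.

Take acts $X=a+w\cdot R$ and $Y=b+v\cdot R$. Put $d(u)=Q_u[X]-Q_u[Y]$ and $y=(d(\tau_i))_{i=1}^n$. By \eqref{eq:lipschitz} and \eqref{eq:open},
\begin{equation}\label{eq:disagreement}
  \osc(y)\ge(c_1-2\eta)\,\varepsilon\rho(w,v)\ge\tfrac12c_1\varepsilon\rho(w,v).
\end{equation}
A tie would have $\osc(y)=0$ and $\rho(w,v)>0$, so (ii) follows.

Let $u\in K$. In $d(u)-\lambda(u)\cdot y$, the cash terms cancel because $\lambda(u)\cdot\1=1$. The normal terms cancel because $\lambda(u)\cdot\mathbf z=z(u)$. The terms in $\psi$ vanish because $\psi(\cdot,u)=0$ and $\lambda(u)\perp E$. Only the terms in $\zeta$ remain, and \eqref{eq:disagreement} gives
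\[
  |d(u)-\lambda(u)\cdot y|\le2\eta\varepsilon\rho(w,v)\le\tfrac12c_0\osc(y).
\]
If every member weakly prefers $X$, then $y\ge0$. In that case $\osc(y)\le\max_iy_i$ and $\lambda(u)\cdot y\ge c_0\max_iy_i$. Therefore
\[
  d(u)\ge\tfrac12c_0\max_iy_i\qquad\text{for all }u\in K.
\]
Since $d\ge0$ on $T$, integration against $\mu$ proves (i).

\medskip\noindent\emph{Step 5: part (iii).}
Apply Lemma~\ref{lem:radon}(ii) to $G(\theta,s)=-\Phi'(s)\,\psi(\theta,\Phi(s))$. Take $L=m+3$, and take $A$ so large that $G=0$ for $|s|\ge A$ and $|z|<A$ on $K\cup T$. Multiply the resulting function by a radial cutoff on a large ball, and restore its zero integral with a multiple of a fixed even bump function. As the ball grows, this modification tends to zero in $\|\cdot\|_{m+2}$. By Lemma~\ref{lem:radon}(i), we obtain $h\in C_c^\infty(\R^m)$, even in (S), with $\int h=0$ and
\[
  [\psi_h-\psi]<\eta/2,
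  \qquad\text{where}\quad
  \psi_h(\theta,u)=-\frac{F_h(\theta,z(u))}{\Phi'(z(u))}.
\]

Let $\gamma$ be the standard normal density on $\R^m$, and put $f_\varepsilon=\gamma+\varepsilon h$. Since $h/\gamma$ is smooth with compact support, $f_\varepsilon$ is a strictly log-concave market for small $\varepsilon$. Its quantile field solves $\Phi(q)+\varepsilon F_h(\theta,q)=u$. By the implicit function theorem, the solution is smooth in $(\varepsilon,\theta,u)$, and its $\varepsilon$-derivative at zero is $\psi_h$. Hence
\[
  [\,q_{f_\varepsilon}-z-\varepsilon\psi_h\,]=O(\varepsilon^2).
\]
So $f_\varepsilon\in\U$ for all small $\varepsilon>0$, and $f_\varepsilon\to\gamma$. In particular, $\U$ is nonempty.
\end{proof}

\subsection{Proof of Corollary \ref{cor:representative}}

\begin{proof}
If both conditions hold, apply Theorem~\ref{thm:upper} with $K=\{\tau_0\}$. If $n<n^*$, Theorem~\ref{thm:lower} shows that weak Pareto fails on a dense set of markets. If $\tau_0<\tau_1$ or $\tau_0>\tau_n$, it fails in every market. Indeed, a nonconstant act $X$ has strictly increasing quantiles, and we may compare it with the constant $Q_{\tau_1}[X]$ or $Q_{\tau_n}[X]$, respectively.
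\end{proof}

\subsection{Proof of Proposition \ref{prop:exact}}

\begin{proof}
Fix a compact set $K\subset(0,1)\setminus(T\cup(1-T))$, and choose $k$ with $K\cup T\subset I_k$. Consider the following property of a function $q$ on $\Sp\times I_k$: there are $\tau_0\in K$ and a probability vector $\lambda$ such that
\begin{equation}\label{eq:exact}
  q(\theta,\tau_0)=\sum_i\lambda_i\,q(\theta,\tau_i)\qquad\text{for all }\theta\in\Theta.
\end{equation}
By compactness, this property is preserved under uniform limits. The markets whose quantile fields have it therefore form a closed set. Countably many sets $K$ cover the levels in question, so it suffices to show that this closed set has empty interior.

Otherwise, Lemma~\ref{lem:realization} gives a nonempty open set $\Op$ of fields that all have the property. Choose a polynomial field $p\in\Op$, of degree at most $D$. Define $\psi$ by \eqref{eq:psi} with $e_i(\theta)=\theta_1^{2(D+i)}$, where $\theta_1$ is the first coordinate of $\theta$. For small $\varepsilon>0$ we have $p+\varepsilon\psi\in\Op$. Equation \eqref{eq:exact} for this field says that $\sum_i\lambda_i\theta_1^{2(D+i)}$ agrees on $\Theta$ with a polynomial of degree at most $D$. By analyticity they agree on $\Sp$. But on the circle $\theta=(\cos x,\sin x,0,\dots,0)$, the former is a trigonometric polynomial of degree greater than $D$. This is a contradiction.
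\end{proof}

\subsection{Proof of Corollary \ref{cor:symmetric}}

\begin{proof}
Put $N=m-1$. Whitney's theorem gives $\emb(\RP^N)\le2N$. If $N$ is a power of two, $\RP^N$ does not embed smoothly in $\R^{2N-1}$ \citep[Section 11]{MilnorStasheff1974}, so $n^*=2m$.

In general, let $\alpha(k)$ be the number of ones in the binary expansion of $k$. \citet{Davis1984} proves that $\RP^{2(k+\alpha(k)-1)}$ does not immerse in $\R^{4k-2\alpha(k)}$. For large $N$, take $k=\lfloor N/2\rfloor-\lceil\log_2N\rceil$. Then $\alpha(k)\le\log_2N$, so this projective space is a submanifold of $\RP^N$. Hence $\emb(\RP^N)>4k-2\alpha(k)=2N-O(\log N)$.
\end{proof}

\end{document}
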